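# Logarithmic Barcodes of Lower Dimensional Zero-Density Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower dimensional region on which a density vanishes does not change the support, so it is absent from the classical limit of persistent homology. We prove that the ordinary Čech barcode records it nonetheless, once radii are read as powers of the sample size $n$. For a class of laws that includes all analytic densities on a cube, the logarithmic barcode divided by $\log n$ converges almost surely. Up to a change of variable, the limit is the barcode of the local dimension function of the law. It yields the Betti numbers of the zero-density region, which may be singular. For a smooth region we find the exact orders of the birth and death radii, which fall into three regimes. Finally, we show that a finite limiting barcode exists for every law generated by a map definable in an o-minimal structure, with no condition on the support. Its endpoints are rational in the semialgebraic case. Both limit theorems allow dependent data.

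## 1. Introduction

Suppose that data are drawn from a continuous density $f$ with support $M$, and that $f$ vanishes on a set $S_0\subset M$ of lower dimension. Can the topology of $S_0$ be learned from the data? Luo, MacEachern and Peruggia [16] raised this question and regarded the usual tools of topological data analysis (TDA) as unsuited to it. Indeed, the barcode of the sample converges to that of $M$, in which $S_0$ plays no part. They covered $M$ by shrinking balls and gave conditions under which the balls that meet $S_0$ are empty while those away from it are occupied. Their radii depend on the dimension of $S_0$ and on the order to which $f$ vanishes, and their results do not recover a topological invariant of $S_0$.

In this paper we show that the standard barcode already contains the answer, and we determine everything that it contains at polynomial resolution.

**Example 1.1.** The running example of [16] is $f\propto d(\cdot,S_0)^4$ on $[0,1]^2$, where $S_0=\{\frac12\}\times[\frac14,\frac34]$. By Theorem 3.7, the degree one Čech barcode has a bar that is born at radius $n^{-1/2}$ and dies at radius $n^{-1/6}$, up to powers of $\log n$. Its death/birth ratio is $n^{1/3+o(1)}$, while every other bar has ratio at most a power of $\log n$. Thus the barcode shows that $S_0$ is connected, and the exponent $1/6=1/(2+4)$ gives the order of vanishing.

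Our approach rests on a simple observation. If balls of radius $r$ about $x$ have probability of order $r^\alpha$, then the union of balls around the data reaches $x$ at about $r=n^{-1/\alpha}$. We prove that the Čech filtration therefore sweeps out the sublevel sets of the function $x\mapsto\alpha$. The difficulty lies near the singularities of $S_0$, where several powers of $r$ compete and could create features at intermediate scales. For analytic densities we show that they do not. For more general laws the limit can be different, but we show that it still exists and has finitely many bars.

Section 2 gives an example. Section 3 contains the main result and the exact orders for a smooth $S_0$. Section 4 treats non-compact and singular supports and gives an estimator of Betti numbers that needs no tuning. Section 5 has further examples and discusses earlier work, and Section 6 concludes. The longer proofs are in the appendices.

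## 2. An Illustrative Example

Consider three densities on the square $[-1,1]^2$: the uniform density, a density proportional to $x^2+y^2$, and one proportional to $x^2y^2$. They have the same contractible support. In all three cases the length of every finite bar tends to zero.

The exponents tell them apart. Under the third density, a ball of radius $r$ has probability of order $r^2$ at a point off the axes, $r^4$ at a point on one axis, and $r^6$ at the origin. So four quadrants appear at radius $n^{-1/2}$. At radius $n^{-1/4}$ they join across the axes and form a loop around the origin. The loop is filled at radius $n^{-1/6}$.

Theorem 3.7 makes this rigorous. Apart from the component that never dies, the bars with polynomially large ratio are exactly the following, up to powers of $\log n$. In degree zero, very small components are ignored as in Definition 3.1.

| Density | Degree 0 | Degree 1 |
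|---|---|---|
| uniform | none | none |
| $\propto x^2+y^2$ | none | $[n^{-1/2},n^{-1/4})$ |
| $\propto x^2y^2$ | three copies of $[n^{-1/2},n^{-1/4})$ | $[n^{-1/4},n^{-1/6})$ |

The last loop is a feature neither of $M$ nor of $M\setminus S_0$. It records the singular point of $S_0$.

## 3. Main Result for Compact Support

Throughout, $X_1,X_2,\dots$ is a stationary sequence in $\mathbb R^D$ with marginal law $\mu$, and its $\beta$-mixing coefficients decay exponentially. This includes i.i.d. data and stationary geometrically ergodic Markov chains.

Homology is singular homology over a fixed field, and $\beta_k$ is the $k$th Betti number. The ball $B_r(x)$ is closed. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$.

**Definition 3.1.** (Sample barcode) Let $U_n(r)=\bigcup_{i\le n}B_r(X_i)$. For $k\ge1$, let $\mathcal B_{k,n}$ be the barcode of $r\mapsto H_k(U_n(r))$. By the nerve theorem this is the usual Čech barcode.

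Put $\kappa=\lceil\log^3n\rceil$, and let $U_n^+(r)$ be the union of the components of $U_n(r)$ that contain at least $\kappa$ observations, counted with multiplicity. Let $\mathcal B_{0,n}$ be the barcode of $r\mapsto H_0(U_n^+(r))$.

Some convention is needed in degree zero, since otherwise every observation starts a bar at radius $0$. Nothing is discarded in positive degrees.

**Definition 3.2.** (Ratio, matching) The *ratio* of a bar $[b,b')$ is $b'/b$. A sample bar is *long* if its ratio is at least $\exp\sqrt{\log n}$. Two barcodes are *$\Lambda$-matched* if some of their bars can be paired so that paired births and paired deaths differ by a factor of at most $\Lambda$, and all unpaired bars have ratio at most $\Lambda^2$.

Two persistence modules $V,V'$ are *$\Lambda$-interleaved* if there are natural maps $V(r)\to V'(\Lambda r)$ and $V'(r)\to V(\Lambda r)$ whose composites are the structure maps. The algebraic stability theorem [2] states that $\Lambda$-interleaved modules of finite dimensional spaces have $\Lambda$-matched barcodes.

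### 3.1. Local dimension and the assumptions

**Definition 3.3.** (Dimension barcode) The *local dimension* of $\mu$ at $x$ is
$$\dim_\mu(x)=\lim_{r\to0}\frac{\log\mu(B_r(x))}{\log r},$$
with value $\infty$ off the support. The *dimension barcode* $\mathcal D_k(\mu)$ is the barcode of $\alpha\mapsto H_k(\{\dim_\mu\le\alpha\})$ for $0<\alpha\le\infty$.

The last sublevel set is $\mathbb R^D$. So one bar of degree zero never dies, and all other bars have the form $[\alpha,\alpha')$ with $\alpha'\le\infty$. The following assumptions ensure that these objects exist.

(i) Global assumption on the support

**A.1.** (Retraction) The support $M$ of $\mu$ is compact. For some $r_0\in(0,1)$ there is a continuous map $\Pi:\{x:d(x,M)\le r_0\}\to M$ with $\|\Pi(x)-x\|\le C\,d(x,M)$.

(ii) Local assumptions on $\mu$

**A.2.** (Finite type) There are exponents $0<\alpha_1<\dots<\alpha_N$ and continuous functions $a_i:M\to[0,\infty)$ such that
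$$\mu(B_r(x))\asymp\max_i a_i(x)\,r^{\alpha_i}\qquad(x\in M,\ 0<r\le r_0).$$
It follows that $O_j:=\{\dim_\mu\le\alpha_j\}=\bigcup_{i\le j}\{a_i>0\}$ and that $O_N=M$.

**A.3.** (Regular zeros) Each $O_j$ has finite Betti numbers. There is a $\tau_0>0$ such that, for all $j$ and all $\tau\in(0,\tau_0]^j$, the inclusion
$$O_j(\tau):=\bigcup_{i\le j}\{a_i\ge\tau_i\}\hookrightarrow O_j$$
induces an isomorphism in homology.

To verify A.3 we use o-minimal structures on the real field. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure $\mathbb R_{\mathrm{an,exp}}$, which also contains the exponential and all real powers [12]. *Definable* means definable in one fixed such structure.

We use the standard monotonicity, cell decomposition, triangulation, definable choice and curve selection theorems [11]. We also use Hardt's theorem [11, Chapter 9]. It states that the parameter space of a definable family of sets, or of pairs of sets, has a finite definable partition over each piece of which the family is *trivial*, that is, fibrewise homeomorphic to a product.

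**Lemma 3.4.** *If an increasing family of sets $Y_s\subset\mathbb R^D$ is trivial over $[s_0,s_1]$, then $Y_{s_0}\hookrightarrow Y_{s_1}$ is a homotopy equivalence.*

*Proof.* Let $Y=\{(s,y):s_0\le s\le s_1,\ y\in Y_s\}$. By triviality, the inclusion of each fibre in $Y$ is a homotopy equivalence. The map $Y\to Y_{s_1}$, $(s,y)\mapsto y$, is the identity on the last fibre, so it is a homotopy equivalence too. Its restriction to the first fibre is the inclusion in the statement. ∎

**Lemma 3.5.** *A.3 holds for any continuous definable functions $a_i\ge0$ on a definable set $M$, compact or not.*

*Proof.* The Betti numbers are finite by triangulation. Fix $j$, and call $\tau\in(0,\infty)^j$ *bad* if $O_j(\tau)\hookrightarrow O_j$ is not a homology isomorphism. By Hardt's theorem for pairs, the bad parameters form a definable set.

Suppose that they accumulate at $0$. Curve selection gives a definable curve $\tau(s)$ of bad parameters with $\tau(s)\to0$ as $s\downarrow0$. On a small interval $(0,s_0)$, each coordinate of $\tau(s)$ is increasing and the family $O_j(\tau(s))$ is trivial. These sets are then nested, and by Lemma 3.4 the inclusions among them are homotopy equivalences.

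Every compact subset of $O_j$ lies in one of these sets, because $\max_{i\le j}a_i$ has a positive minimum on it. Hence $H_*(O_j)$ is the direct limit of the groups $H_*(O_j(\tau(s)))$, and each of them maps isomorphically to it. This contradicts badness. ∎

For an analytic map $g$, let $\operatorname{ord}_xg$ be the least $i\ge0$ with $D^ig(x)\ne0$.

**Proposition 3.6.** *A.1–A.3 hold in both of the following cases.*

*(a) $M$ is a $d$-dimensional cube in $\mathbb R^d$, or a closed connected analytic $d$-dimensional submanifold of $\mathbb R^D$. The density of $\mu$ with respect to volume on $M$ satisfies $f\asymp\|g\|^\gamma$, where $\gamma>0$ and $g\not\equiv0$ is a vector-valued map, analytic on $M$ including its boundary. In this case $\dim_\mu(x)=d+\gamma\operatorname{ord}_xg$ on $M$.*

*(b) $M=[0,1]^d$ and $f\asymp d(\cdot,S_0)^K$ with $K>0$. The nonempty compact set $S_0\subset M$ is either semialgebraic with empty interior, or a closed smooth submanifold of $\operatorname{int}M$ of dimension less than $d$. In this case $\dim_\mu$ equals $d$ on $M\setminus S_0$ and $d+K$ on $S_0$.*

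*Proof.* The nearest point projection gives A.1.

(a) Consider the cube first. The order of $g$ is finite and upper semicontinuous, so it has a maximum $\nu$ on $M$. For $r\le1$,
$$\Psi(x,r):=\max_{0\le i\le\nu}\|D^ig(x)\|\,r^i\ge c\,r^\nu .$$
The Taylor remainder of order $\nu$ is $O(r^{\nu+1})$. So, on the unit ball, the map $v\mapsto g(x+rv)/\Psi(x,r)$ is uniformly within $O(r)$ of a member of a fixed compact set of nonzero polynomial maps of degree at most $\nu$.

For small $r$, the set $B_r(x)\cap M$ contains $x+rQ$ for one of the $2^d$ orthants $Q$ of the unit ball. By compactness, each of these polynomial maps has norm at most $C$ on the unit ball, and norm at least $c$ on some ball of radius $c$ inside $Q$. Hence
$$\mu(B_r(x))\asymp r^d\,\Psi(x,r)^\gamma$$
for small $r$. This is A.2, with exponents $d+\gamma i$ and coefficients $\|D^ig\|^\gamma$. The coefficients are definable in $\mathbb R_{\mathrm{an,exp}}$, so Lemma 3.5 gives A.3.

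On a manifold, apply the same argument to $g(\exp_xv)$. The squared norms of its derivatives at $v=0$ are analytic in $x$, and small geodesic and Euclidean balls are comparable.

(b) For $x\in M$ and small $r$, the set $B_r(x)\cap M$ contains a ball of radius $cr$ that misses $S_0$. This is clear for a submanifold. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, so for it the claim was just proved in (a). Therefore
$$\mu(B_r(x))\asymp\max\{d(x,S_0)^Kr^d,\ r^{d+K}\},\tag{1}$$
which is A.2. A.3 follows from Lemma 3.5 or from the tubular neighborhood theorem. ∎

### 3.2. Main result

**Theorem 3.7.** *Assume A.1–A.3. There is a constant $C$ such that, almost surely, for all large $n$ and all $k\ge0$, the barcode $\mathcal B_{k,n}$ is $(\log n)^C$-matched with*
$$\Big\{\big[n^{-1/\alpha},\,n^{-1/\alpha'}\big):\ [\alpha,\alpha')\in\mathcal D_k(\mu)\Big\}.$$
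*Here $n^{-1/\infty}=1$, and the bar that never dies is given death radius $\infty$.*

The proof is in Appendix A.

The long sample bars are thus eventually in bijection with the bars of $\mathcal D_k(\mu)$. For each finite endpoint $b$ of a long bar, $\log b/\log n$ converges to the corresponding $-1/\alpha$ with error $O(\log\log n/\log n)$. For $k\ge1$ the theorem also holds for Vietoris–Rips barcodes, since the two filtrations are interleaved with a constant factor.

**Corollary 3.8.** *In Proposition 3.6, let $M$ be a cube. Almost surely, the following hold for all large $n$.*

*(A) If the zero-density region $S_0$ lies in $\operatorname{int}M$, then the number of long bars of degree $k$ born at $n^{-1/d+o(1)}$ is $\beta_{d-1-k}(S_0)$ for $1\le k\le d-1$, and $1+\beta_{d-1}(S_0)$ for $k=0$.*

*(B) Let $f$ be analytic. Replace each finite endpoint $b$ of each long bar by the integer nearest to $\log n/\log(1/b)-d$. The result is exactly the barcode of the filtration $\{x\in M:\operatorname{ord}_xf\le m\}$, $m=0,1,2,\dots$*

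*Proof.* The first nonempty sublevel set of $\dim_\mu$ is $M\setminus S_0$, at level $d$. In (A) it is homotopy equivalent to $\mathbb R^d\setminus S_0$, and Alexander duality gives the count. In (B) we have $\dim_\mu=d+\operatorname{ord}f$, and no bar dies at $\alpha=\infty$ because $M$ is contractible. ∎

When $S_0$ is smooth we can determine the powers of $\log n$. They depend on the dimension of the feature of $S_0$ that the bar represents.

**Theorem 3.9.** *Let the data be i.i.d. with density $f\asymp d(\cdot,S_0)^K$ on $M=[0,1]^d$. Let $S_0\subset\operatorname{int}M$ be a closed connected smooth submanifold of dimension $1\le d_0<d$. Fix $0\le j\le d_0$ with $k=d-1-j\ge1$, and put*
$$\lambda_n=\begin{cases}\log n,&j=0,\\ 1,&0<j<d_0,\\ (\log n)^{-K/(d-d_0)},&j=d_0.\end{cases}$$
*Then, with probability tending to one:*

*(A) Each of the $\beta_j(S_0)$ long bars $[b,b')$ of degree $k$ satisfies*
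$$b\asymp n^{-1/d},\qquad b'\asymp(\lambda_n/n)^{1/(d+K)}.$$

*(B) If $j\ge1$, then at least $c\,n^{d_0/(d+K)}$ other bars of degree $k$ have a greater length $b'-b$ than every long bar of that degree.*

The proof is in Appendix B.

Part (B) gives a precise sense in which the doubts of [16] about standard TDA are justified. If $S_0$ is a closed curve in $\mathbb R^3$, the loop that links it ranks behind polynomially many spurious loops in length. It ranks first in ratio, by a polynomial margin.

## 4. Non-compact Support

We now drop A.1–A.3. The support may be unbounded, singular or of mixed dimension, and the density may have zeros of infinite order.

**Definition 4.1.** (Tame law) A law $\mu$ is *tame* if it is the law of $G(Z)$, where $Z$ is uniform on a definable set $W\subset[0,1]^p$ of positive volume and $G:W\to\mathbb R^D$ is definable.

Every bounded definable density on $\mathbb R^d$ with $f(x)=O(\|x\|^{-d-\epsilon})$ is tame. To see this, pull it back to the open unit ball by $u\mapsto u/(1-\|u\|^2)^q$, with an integer $q\ge1/\epsilon$. The Jacobian is $O((1-\|u\|^2)^{-qd-1})$, so the new density is bounded. Take for $W$ a rescaled copy of the region under its graph.

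Within one structure, tame laws are closed under definable maps, finite mixtures and convolution. They include Gaussian mixtures, multivariate $t$ laws, and the output of any ReLU or sigmoid network with Gaussian input.

The *normalized barcode* is obtained from $\mathcal B_{k,n}$ by the substitution $t=\log r/\log n$. We give $[-\infty,\infty]$ the metric $|\arctan t-\arctan t'|$.

**Theorem 4.2.** *Let $\mu$ be tame and $k\ge0$. The normalized barcode converges almost surely, in the bottleneck distance, to a finite barcode that depends only on $\mu$ and $k$. If $W$ and $G$ are semialgebraic or globally subanalytic, then all finite endpoints of the limit are rational.*

There are two obstacles. Integration need not preserve definability, so Hardt's theorem cannot be applied directly to $\mu(B_r(x))$. Also, this mass might stay near $1/n$ over a long range of radii, which would leave the barcode random. The next two lemmas remove these obstacles. Write $v=\operatorname{vol}W$.

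**Lemma 4.3.** *There is a definable function $\phi(x,r)\in[0,1]$, nondecreasing in $r$, such that*
$$\phi(x,r)\le v\,\mu(B_r(x))\le\omega_p(\phi(x,r)).$$
*Here $\omega_p$ is increasing on $[0,1]$, and $\omega_p(s)\le s(1+\log(1/s))^p$.*

*Proof.* For measurable $h:[0,1]\to[0,1]$, put $Ih=\sup_{\lambda>0}\lambda\,|\{h>\lambda\}|$, where $|\cdot|$ is length. Then
$$Ih\le\int_0^1h\le\int_0^1\min(1,Ih/\lambda)\,d\lambda=\omega(Ih),\qquad\omega(s)=s(1+\log(1/s)).$$
The function $\omega$ is increasing and concave on $[0,1]$, with $\omega(0)=0$.

The operation $I$ is monotone. It also preserves definability in parameters. Indeed, the members of a definable family of subsets of $[0,1]$ consist of boundedly many points and intervals, with definable endpoints.

Let $h_0$ be the indicator of $\{z\in W:\|G(z)-x\|\le r\}$. Obtain $h_i$ from $h_{i-1}$ by applying $I$ in the variable $z_i$. Fubini's theorem and Jensen's inequality give
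$$\int h_i\le\int h_{i-1}\le\omega\Big(\int h_i\Big),$$
where each integral is over the remaining variables. Take $\phi=h_p$, and let $\omega_p$ be the $p$-fold iterate of $\omega$. ∎

Put $E(r,m)=\{x\in\mathbb R^D:\phi(x,r)\ge m\}$. These sets increase with $r$ and decrease with $m$.

**Lemma 4.4.** *For all $T,\epsilon>0$ there is an $\eta\in(0,\frac12)$ such that, for all small $m$ and all $r\in[m^T,m^{-T}]$,*
$$E(r,m)\subset E(rm^{-\epsilon},m^{1-\eta}).$$

*Proof.* By using a finite grid of exponents of mesh at most $\epsilon/2$, it suffices to prove the following. If $t<t'$ and $\eta\in(0,\frac12)$ are rational, and $2\eta(|t|+1)\le t'-t$, then
$$E(m^{-t},m)\subset E(m^{-t'},m^{1-\eta})\quad\text{for all small }m.$$

Suppose not. The values of $m$ for which the inclusion fails form a definable set, so they contain an interval $(0,m_0)$. After decreasing $m_0$, definable choice gives a continuous curve $x(m)$ on this interval with
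$$\phi(x(m),m^{-t})\ge m,\qquad\phi(x(m),m^{-t'})<m^{1-\eta}.\tag{2}$$

Fix a small $m$, and put $R=m^{-t'}$ and $\rho=m^{-t-2\eta|t|}$. Then $R/\rho\ge m^{-2\eta}$. For $s\in[m,m^{1-2\eta}]$ we have $s^{-t}\le\rho$, and hence $v\,\mu(B_\rho(x(s)))\ge s$. There are two cases.

- The curve stays within $R/2$ of $x(m)$ on this interval. Taking $s=m^{1-2\eta}$ gives $v\,\mu(B_R(x(m)))\ge m^{1-2\eta}$.
- The curve leaves that ball. It then meets the spheres about $x(m)$ of radii $3\rho i$ for all integers $1\le i\le R/(6\rho)$. The balls of radius $\rho$ about the meeting points are disjoint and lie in $B_R(x(m))$. So $v\,\mu(B_R(x(m)))\ge\lfloor R/(6\rho)\rfloor\,m\ge m^{1-2\eta}/7$.

But (2) and Lemma 4.3 give $v\,\mu(B_R(x(m)))\le\omega_p(m^{1-\eta})=o(m^{1-2\eta})$. This is a contradiction. ∎

*Proof of Theorem 4.2.* **Step 1.** We show that the deterministic barcodes converge.

Apply Hardt's theorem and cell decomposition to the family $E(r,m)$. We obtain continuous definable functions $\xi_1<\dots<\xi_J$ on an interval $(0,m_0)$ such that the family is trivial over each band
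$$\{(m,r):0<m<m_0,\ \xi_i(m)<r<\xi_{i+1}(m)\},$$
where $\xi_0=0$ and $\xi_{J+1}=\infty$. By Lemma 3.4, changing $r$ or $m$ along a segment inside a band gives a homotopy equivalence.

So the barcode of $r\mapsto H_k(E(r,m))$ is finite, with endpoints among the $\xi_i(m)$. The multiplicities of its bars of positive length are determined by the ranks of the maps from one band to another. These ranks are locally constant in $m$: with the two radii fixed, a small change of $m$ induces isomorphisms on both source and target. Hence the multiplicities do not depend on $m$.

For $1\le i\le J$, the definable function $-m\xi_i'(m)/\xi_i(m)$ has a limit $t_i\in[-\infty,\infty]$ as $m\to0$. By l'Hôpital's rule, $\log\xi_i(m)/\log(1/m)\to t_i$. Thus the normalized barcode of $r\mapsto H_k(E(r,1/n))$ converges to a finite barcode. In the semialgebraic and globally subanalytic cases, $\xi_i$ is asymptotic to a constant times a rational power of $m$ [12], so $t_i$ is rational.

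**Step 2.** We compare with the sample.

Let $L_n(r)$ be the set of $x$ such that $B_r(x)$ contains at least $\kappa$ observations. Fix $T$ and $\epsilon$, and take $\eta$ from Lemma 4.4. By Lemmas 4.3 and A.1, almost surely, for all large $n$ and all $r$,
$$E(r,n^{-1+\eta})\subset L_n(r)\subset E(r,n^{-1-\eta}).$$
Apply Lemma 4.4 with $m=1/n$ and with $m=n^{-1-\eta}$. For $r\in[n^{-T},n^T]$ this gives
$$E(r,1/n)\subset L_n(rn^{2\epsilon}),\qquad L_n(r)\subset E(rn^{2\epsilon},1/n).$$

Index both homology modules by $\arctan(\log r/\log n)$, and extend them by zero outside $(-\pi/2,\pi/2)$. The inclusions then interleave them with additive shift $2\epsilon+\pi/2-\arctan T$. A radius below $n^{-T}$ is first increased to $n^{-T}$, and a radius above $n^T$ is shifted out of the range. The shift can be made arbitrarily small.

By Lemma A.2, passing from $L_n$ to $\mathcal B_{k,n}$ costs a further shift of $O(\log\log n/\log n)$. Algebraic stability and Step 1 finish the proof. ∎

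The Betti numbers of $M\setminus S_0$ can be recovered under weaker conditions than those of Theorem 3.7. In particular, the upper and lower orders of vanishing may differ, as they may in [16].

**Theorem 4.5.** *Let $M$ be $[0,1]^d$ or $\mathbb R^d$, and let $g:M\to[0,\infty)$ be bounded and Hölder continuous, with zero set $S_0$. Suppose that $\mu$ has a density $f$ on $M$ with $c\,g^{\overline K}\le f\le C\,g^{\underline K}$ for some $\overline K,\underline K>0$. Suppose also that $\{g\ge\lambda\}\hookrightarrow\{g>0\}$ is a homology isomorphism for all small $\lambda>0$. Put*
$$r_n=n^{-1/d}\exp(\log^{1/3}n),\qquad r_n'=n^{-1/d}\exp(\log^{2/3}n).$$
*Almost surely, for all large $n$, exactly $\beta_k(M\setminus S_0)$ bars of $\mathcal B_{k,n}$ contain $[r_n,r_n']$.*

The last hypothesis holds for every definable $g$, by Lemma 3.5. Taking $g=d(\cdot,S_0)$ covers the densities on the cube in [16] whenever $S_0$ is definable or a closed smooth submanifold. The radii depend on neither the dimension of $S_0$ nor the orders of vanishing.

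*Proof.* Write $Y_\theta=\{g\ge\exp(-\log^\theta n)\}$. For $x\in M$ and $r\le2\kappa r_n'$, the set $B_r(x)\cap M$ has volume of order $r^d$, and $g$ varies on it by $O(n^{-c})$. Hence
$$c\,nr^d\,(g(x)-Cn^{-c})_+^{\overline K}\le n\mu(B_r(x))\le C\,nr^d\,(g(x)+Cn^{-c})^{\underline K}.$$
With Lemmas A.1 and A.2, this gives, for large $n$,
$$Y_{1/4}\subset U_n^+(r_n)\cap M\subset U_n^+(2\kappa r_n)\cap M\subset Y_{1/2}\subset U_n^+(r_n')\cap M\subset\{g>0\}.$$
Since $M$ is convex, the nearest point projection gives a deformation retraction of $U_n^+(r)$ onto $U_n^+(r)\cap M$.

So the map $H_k(U_n^+(r_n))\to H_k(U_n^+(r_n'))$ has rank at least $\beta_k(M\setminus S_0)$. The map $H_k(U_n^+(2\kappa r_n))\to H_k(U_n^+(r_n'))$ has rank at most $\beta_k(M\setminus S_0)$. By Lemma A.2, the number of bars that contain $[r_n,r_n']$ is at least the first rank and at most the second. ∎

## 5. Examples and Connections to Other Areas

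### 5.1. Further examples

**Example 5.1.** (Nodal domains) Let $\psi$ be a real normalized Laplace eigenfunction on a closed connected analytic $d$-dimensional submanifold, and let $f=\psi^2$. By Proposition 3.6(a) and Theorem 3.7, the long bars of degree zero born at $n^{-1/d+o(1)}$ count the nodal domains of $\psi$. The manifold does not have to be known.

**Example 5.2.** (Eigenvalue repulsion) Let each observation be the list of eigenvalues of an $N\times N$ complex Ginibre matrix, in random order. Its density on $\mathbb R^{2N}$ is proportional to $\prod_{i<j}|z_i-z_j|^2e^{-\sum|z_i|^2}$. This is positive exactly on the configuration space of $N$ points in the plane. Apply Theorem 4.5 with $g=f$. By Arnold's theorem [1], the bar counts in degrees $k=0,1,\dots$ are eventually the coefficients of $\prod_{i=1}^{N-1}(1+iu)$, although the support is all of $\mathbb R^{2N}$.

**Example 5.3.** (A.1 cannot be dropped from Theorem 3.7) Let $Z$ have density $3z^2$ on $[0,1]$, and let $X$ be $(Z,0)$ or $(Z,Z^2)$ with equal probabilities. This law is tame and satisfies A.2 and A.3. Its dimension barcode contains $[1,3)$ in degree zero, which would keep the two arcs apart until radius $n^{-1/3}$.

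However, by Lemma A.1, the parts of both arcs with $z\ge n^{-1/4}$ lie in $L_n(n^{-1/2+\epsilon})$, and they come within $n^{-1/2}$ of each other. So the arcs merge by radius $n^{-1/2+o(1)}$. The limit in Theorem 4.2 is therefore sensitive to orders of tangency as well as to local dimensions.

### 5.2. Connections to existing research

The problem studied here is that of Luo, MacEachern and Peruggia [16]. They mention unknown support and dependent sampling as open directions. For the recovery of homology, Theorem 3.7 covers both. They also suggest that features of different dimensions occur at different scales, and Theorem 3.9 establishes this within a single zero-density region.

Without rescaling, the sample barcode converges to the barcode of the support [9, 15]. After rescaling by $n^{1/d}$, the empirical distribution of the bars has a limit; see [14] for stationary point processes. The first kind of limit does not see $S_0$, and the second is unaffected by finitely many bars.

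The closest work concerns the largest death/birth ratio. Bobrowski, Kahle and Skraba [3] showed that it has order $(\log n/\log\log n)^{1/k}$ for uniform points in a cube. Bobrowski and Skraba [6] recently proved a law of large numbers with a universal constant, for cycles that do not come from the support. They treat certain densities with exponential-type tails, and bounded compactly supported densities with $\mu(B_r(x))\ge cr^d$ on the support. They expect the law to hold much more widely.

Theorem 3.7 shows a limit to any such extension. For an analytic density on a cube and $k\ge1$, the largest ratio is polylogarithmic if and only if $\mathcal D_k(\mu)$ is empty. Otherwise it is $n^{\theta+o(1)}$, where $\theta$ is the maximum of $1/\alpha-1/\alpha'$ over the bars of $\mathcal D_k(\mu)$. We take from [3] the principle that small clusters cannot carry very persistent cycles, and also the tree count used in Appendix B. The use of occupied and vacant percolation there is related to homological percolation [5].

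The homology of a superlevel set at a fixed positive level can be recovered from a kernel density estimator [4]. The rank argument in Theorem 4.5 is the standard one from that paper and from [10]. The sets $L_n(r)$ are the multicovers of [18], and their comparison with masses of balls is in the spirit of the distance to a measure [8]. Here they serve only in the proofs.

The form of A.2 is modelled on the volume estimates of Nagel, Stein and Wainger [17]. Step 1 in the proof of Theorem 4.2 follows a pattern familiar from singularity theory, as in the finiteness and rationality of the jumping rates of moderately discontinuous homology [13]. That theory concerns metric germs and involves no measure or sampling.

## 6. Conclusions

On the scale $\log r/\log n$, the Čech barcode of a sample from a tame law has a finite deterministic limit. For an analytic density, the limit is the barcode of the order of vanishing, up to a change of variable. So lower dimensional zero-density regions can be detected by the standard construction of TDA, provided that bars are ranked by ratio and not by length.

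Several questions remain. We have not found the limiting constants in Theorem 3.9, or the exact powers of $\log n$ when $S_0$ is singular. We have no closed formula for the limit of a general tame law. Finally, the results are asymptotic, and a large sample may be needed when two exponents $1/\alpha$ are close.

## Appendix A. Proof of Main Theorem

Let $N_n(B)$ be the number of indices $i\le n$ with $X_i\in B$. Recall that $L_n(r)=\{x:N_n(B_r(x))\ge\kappa\}$. The next two lemmas hold for every $\mu$.

**Lemma A.1.** *Almost surely, for all large $n$, every ball $B$ satisfies*
$$n\mu(B)\ge4\kappa\ \Longrightarrow\ N_n(B)\ge\kappa\ \Longrightarrow\ n\mu(B)\ge\kappa/4.$$

*Proof.* Balls form a Vapnik–Chervonenkis class. Take $m\le n$ independent observations, with counts $N(B)$. The relative deviation inequalities [7, Theorem 5.1] state that, with probability at least $1-n^{-4}$, all balls satisfy
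$$|N(B)-m\mu(B)|\le C\sqrt{\max\{N(B),m\mu(B)\}\log n}.$$
On this event, $\frac12m\mu(B)-C\log n\le N(B)\le2m\mu(B)+C\log n$.

Split $\{1,\dots,n\}$ into residue classes modulo $q=\lceil A\log n\rceil$. The joint law of the observations in a class of size $m$ differs from the product law, in total variation, by at most $m$ times the $q$th mixing coefficient [20]. For large $A$ these errors sum to $O(n^{-2})$. Adding the bounds over the classes, with probability $1-O(n^{-2})$ all balls satisfy
$$\tfrac12n\mu(B)-C\log^2n\le N_n(B)\le2n\mu(B)+C\log^2n.$$
Since $\log^2n=o(\kappa)$, the Borel–Cantelli lemma gives the result. ∎

**Lemma A.2.** *We have $L_n(r)\subset U_n^+(r)\subset L_n(2\kappa r)$. For $k\ge1$, the space $H_k(U_n^+(r))$ injects into $H_k(U_n(r))$, and the image of $H_k(U_n(r))$ in $H_k(U_n(2\kappa r))$ lies in $H_k(U_n^+(2\kappa r))$. Hence, for all $k\ge0$, the module that defines $\mathcal B_{k,n}$ is $4\kappa^2$-interleaved with $H_k(L_n(\cdot))$.*

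*Proof.* A point of $L_n(r)$ lies in $\kappa$ of the balls, and these belong to one component. This is the first inclusion.

Let $x\in B_r(X_i)\subset U_n^+(r)$. The intersection graph of the balls has a connected subgraph with $\kappa$ vertices that contains $i$. All of their centers are within $2\kappa r$ of $x$. This is the second inclusion.

Injectivity holds because $U_n^+(r)$ is a union of components of $U_n(r)$. Any other component lies in $B_{2\kappa r}(X_i)$ for each of its centers $X_i$. That ball is a contractible subset of $U_n(2\kappa r)$, so the homology of the component in positive degrees maps to zero. The last claim follows by composing two $2\kappa$-interleavings. ∎

*Proof of Theorem 3.7.* We work on the event of Lemma A.1, with all $X_i$ in $M$ and with $n$ large.

**Step 1.** We restrict to the support.

Define $L'(r)=L_n(r)\cap M$ for $r<r_0$, and $L'(r)=\mathbb R^D$ for $r\ge r_0$. Let $C_1=\max\{1+C,\operatorname{diam}(M)/r_0\}$, with $C$ from A.1. We use two facts.

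- If $x\in L_n(r)$ and $r<r_0$, then $d(x,M)\le r$. So the segment from $x$ to $\Pi(x)$ lies in $L_n(C_1r)$.
- If $r\ge C_1r_0$, then $L_n(r)$ is contractible. It is a union of intersections of balls $B_r(X_i)$, and each such intersection is convex and contains $X_1$.

Map $L_n(r)$ to $L'(C_1r)$ by $\Pi$ if $C_1r<r_0$, and by inclusion otherwise. Map $L'(r)$ to $L_n(C_1r)$ by inclusion if $r<r_0$, and by the constant $X_1$ otherwise.

Every diagram required for an interleaving commutes up to homotopy. Either its target is contractible, or it involves only inclusions and $\Pi$. In the latter case we use the first fact and the fact that $\Pi$ fixes $M$. So $H_k(L_n)$ and $H_k(L')$ are $C_1$-interleaved.

**Step 2.** We remove the randomness.

For $r<r_0$ define
$$F(r)=\bigcup_{i:\ nr^{\alpha_i}\ge1}\Big\{x\in M:\ a_i(x)\ge\frac{\tau_0}{nr^{\alpha_i}}\Big\},$$
and put $F(r)=\mathbb R^D$ for $r\ge r_0$. This family is increasing. We claim that
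$$L'(r)\subset F(r)\subset L'(\Lambda r),\qquad\Lambda=C_2\,\kappa^{1/\alpha_1},$$
for a large constant $C_2$.

Let $x\in L'(r)$ with $r<r_0$. By Lemma A.1 and assumption A.2, we have $a_i(x)\,nr^{\alpha_i}\ge c\kappa$ for some $i$. For large $n$, $c\kappa$ exceeds both $\tau_0$ and $\max_M a_i$. Hence $nr^{\alpha_i}\ge1$ and $x\in F(r)$.

Now let $x\in F(r)$ with $\Lambda r<r_0$. Assumption A.2 gives $n\mu(B_{\Lambda r}(x))\ge c\Lambda^{\alpha_1}\tau_0\ge4\kappa$, so $x\in L'(\Lambda r)$. In the remaining cases the larger set is $\mathbb R^D$. This proves the claim.

**Step 3.** We identify the barcode of $F$.

For $r<r_0<1$, the indices with $nr^{\alpha_i}\ge1$ are $1,\dots,j(r)$, where $j(r)$ is the number of $i$ with $n^{-1/\alpha_i}\le r$. Thus $F(r)=O_{j(r)}(\tau)$ for some $\tau$ with entries in $(0,\tau_0]$, where $O_0=\emptyset$.

The inclusions $F(r)\subset O_{j(r)}$ commute with the maps of the two filtrations. By A.3 they induce isomorphisms in homology. So the barcode of $H_k(F)$ is the one in the theorem, except that the death radius $1$ is replaced by $r_0$.

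Composing the interleavings of Lemma A.2 and Steps 1–3 gives the factor $4\kappa^2C_1\Lambda/r_0\le(\log n)^C$. Algebraic stability completes the proof. ∎

## Appendix B. Proof of Theorem 3.9

Write $q=d-d_0$, $\ell=\lceil\log n\rceil$ and $\beta=\beta_j(S_0)$. "With high probability" (w.h.p.) means with probability tending to one.

Let $T_t=\{x:d(x,S_0)<t\}$. Fix $\delta$ so that $T_{3\delta}$ is a tubular neighborhood of $S_0$ inside $M$, and put $T=T_\delta$. The nearest point projection $\pi$ onto $S_0$ is Lipschitz on $T_{2\delta}$. It is a homotopy equivalence on each $T_t$ with $t\le\delta$. Define
$$V(r)=T\setminus U_n(r),\qquad R(r)=\operatorname{rank}\big(H_j(V(r))\to H_j(T)\big).$$
The function $R$ is nonincreasing and at most $\beta$. We first find where it drops from $\beta$ to $0$, and then relate it to the barcode.

All radii $r$ below lie between $cn^{-1/d}$ and $n^{-c}$. Given $r$, divide $M$ into congruent cubical *cells* of diameter between $r/2$ and $r$. A cell that contains an observation lies in $U_n(r)$. By (1), a cell that contains the point $x$ has mass of order $r^d(d(x,S_0)+r)^K$. We use three standard facts.

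**(P1)** There is a constant $C_0$ with the following property. If all cells that meet a set $\Omega\subset M$ have mass at least $C_0/n$, then w.h.p. every connected subset of $\Omega\setminus U_n(r)$ has diameter at most $r\ell$. Indeed, a larger one yields a chain of $\ell$ distinct, touching, empty cells. This has probability at most $Cn\,3^{d\ell}e^{-C_0\ell}\to0$.

**(P2)** If $\mu(B_{2r}(x)\cap\Omega)\le e^{-3}/n$ for all $x$, then w.h.p. each connected cluster of the balls $B_r(X_i)$ with $X_i\in\Omega$ has fewer than $\ell$ balls. Indeed, counting spanning trees bounds the probability of failure by $\binom n\ell\ell^{\ell-2}(e^{-3}/n)^{\ell-1}\le e^3ne^{-2\ell}$.

**(P3)** Under a suitable coupling, w.h.p. the sample contains a Poisson process of intensity $n\mu/2$ and is contained in one of intensity $2n\mu$.

### Part (A) (Birth and death radii)

**Step 1.** *If $nr^{d+K}=A\lambda_n$ with $A$ large, then $R(r)=0$ w.h.p.*

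*Case $j=0$.* Every cell has mass at least $cA\log n/n$. So w.h.p. all cells are occupied and $V(r)$ is empty.

*Case $0<j<d_0$.* Every cell has mass at least $cA/n$. By (P1), all components of $V(r)$ have diameter $o(1)$. Then $\pi$ maps each of them into a disc in $S_0$, and so $R(r)=0$.

*Case $j=d_0$.* Put $\sigma=(nr^{d+K})^{-1/K}=A^{-1/K}(\log n)^{1/q}$. For $z\in S_0$, consider the normal disc $\pi^{-1}(z)\cap T$. For each $i\ge1$, at most $Ci^{q-1}$ cells meet this disc at a distance from $z$ in $[(i-1)r,ir)$. Under the Poisson process of intensity $n\mu/2$, each such cell has expected count at least $c(i/\sigma)^K$.

Let $h(u)=-\log(1-e^{-u})$, a decreasing function. The probability that all cells meeting the disc are occupied is at least
$$\exp\Big(-C\sum_{i\ge1}i^{q-1}h\big(c(i/\sigma)^K\big)\Big)\ge\exp(-C'\sigma^q)=n^{-C'A^{-q/K}}.$$
Here we compared the sum with an integral and used that $(1+u)^{q-1}h(cu^K)$ is integrable on $(0,\infty)$. The constant $C'$ does not depend on $A$.

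Since $\pi$ is Lipschitz, points $z$ at mutual distance at least $Cr$ use disjoint sets of cells. This gives at least $cr^{-d_0}\ge n^{d_0/(d+K)}$ independent trials. For large $A$, w.h.p. one of them succeeds. By (P3), $\pi(V(r))$ then misses a point $z$. Since $S_0$ is connected, $H_{d_0}(S_0\setminus\{z\})=0$, and so $R(r)=0$.

**Step 2.** *If $nr^{d+K}=a\lambda_n$ with $a$ small, then $R(r)=\beta$ w.h.p.*

*Case $j=0$.* Choose $cr^{-d_0}$ disjoint balls of radius $r$ centered on $S_0$. Under the Poisson process of intensity $2n\mu$ they are independently empty, each with probability at least $n^{-Ca}$. For small $a$, w.h.p. one of them is empty. Its center lies in $V(r)$, so $R(r)=1=\beta$.

*Case $j\ge1$.* Put $t=r$ if $j<d_0$, and $t=A_1r\ell^{1/q}$ if $j=d_0$, where $A_1$ is a large constant. On $T_{t+r}$ the density is at most $Ct^K$. Once $A_1$ is fixed, $nr^dt^K$ can be made as small as we like by the choice of $a$. By (P2), w.h.p. the balls that meet $T_t$ form disjoint clusters $Z_1,Z_2,\dots$, each with fewer than $\ell$ balls.

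The relative Mayer–Vietoris sequence gives
$$H_j\big(T_t,T_t\setminus U_n(r)\big)\cong\bigoplus_iH_j(T_t,T_t\setminus Z_i).$$
By the exact sequences of these pairs, it suffices to show that $H_j(T_t\setminus Z)\to H_j(T_t)$ is onto for each single cluster $Z$. Now $Z$ has diameter $o(1)$. So $\pi(Z)$ lies in the interior of a closed disc $\Delta$ from a fixed finite atlas of $S_0$.

If $j<d_0$, then $H_j(S_0\setminus\Delta)\to H_j(S_0)$ is onto. Since $S_0\setminus\Delta\subset T_t\setminus Z$, we are done.

If $j=d_0$, a smooth orthonormal normal frame over $\Delta$ gives a Lipschitz normal coordinate $y:\pi^{-1}(\Delta)\cap T\to\mathbb R^q$. The set $y(Z)$ has volume at most $C\ell r^q$. For large $A_1$ this is less than the volume of a ball of radius $t$ in $\mathbb R^q$. Choose $y_0\notin y(Z)$ with $\|y_0\|<t$.

Take the section of $T_t\to S_0$ whose normal coordinate is $\chi y_0$, where $0\le\chi\le1$ is continuous, equals $1$ on $\pi(Z)$, and vanishes off $\Delta$. This section misses $Z$ and is a homotopy equivalence $S_0\to T_t$. So the map is onto in this case too.

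**Step 3.** *The death radii.*

Let $\mathbb S^d=\mathbb R^d\cup\{\infty\}$. Alexander duality is natural for inclusions [19, Section 6.2]. For nonempty, compact, locally contractible sets $Y\subset Y'\subset\mathbb R^d$ it gives
$$\operatorname{rank}\big(H_k(Y)\to H_k(Y')\big)=\operatorname{rank}\big(H_j(\mathbb S^d\setminus Y',\infty)\to H_j(\mathbb S^d\setminus Y,\infty)\big).\tag{3}$$

Put $r_-=n^{-1/d+\epsilon}$ and $r_+=n^{-1/(d+K)-\epsilon}$, with $\epsilon>0$ so small that $r_-<r_+$. The dimension barcode in degree $k$ consists of $\beta$ copies of $[d,d+K)$. By Theorem 3.7, w.h.p. there are $\beta$ long bars, and they are exactly the bars that contain $[r_-,r_+]$. By Lemma A.1, w.h.p. $M\setminus T_{\delta/2}\subset U_n(r_-)$.

Apply (3) to $Y=M\setminus T$ and $Y'=U_n(r)$, with $r\ge r_-$. The complement of $Y$ is the disjoint union of $T$ and a contractible set containing $\infty$. Therefore
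$$R(r)=\operatorname{rank}\big(H_k(M\setminus T)\to H_k(U_n(r))\big).$$

Step 2 gives $R(r_+)=\beta$. So $H_k(M\setminus T)$ and $H_k(U_n(r_-))$ have the same image in $H_k(U_n(r_+))$. It follows that, for $r\ge r_+$, $R(r)$ is the number of long bars alive at $r$. Steps 1 and 2 now give the order of the death radii.

**Step 4.** *The birth radii.*

Let $r=an^{-1/d}$ with $a$ small. By (P2), w.h.p. all components of $U_n(r)$ have fewer than $\ell$ balls. As in Lemma A.2, every bar born by $r$ has died by $2\ell r<r_+$. So the long bars are born after $r$.

Now let $r=An^{-1/d}$ with $A$ large. Let $V'$ be the union of the components of $\mathbb S^d\setminus U_n(r)$ that meet $T_{\delta/2}$. By (P1) with $\Omega=M\setminus T_{\delta/2}$, w.h.p. no path in $V'$ crosses the shell $T\setminus T_{\delta/2}$. Hence $V(r_+)\subset V'\subset T$.

The space $H_j(V')$ injects into $H_j(\mathbb S^d\setminus U_n(r),\infty)$. So (3) gives
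$$\operatorname{rank}\big(H_k(U_n(r))\to H_k(U_n(r_+))\big)\ge\operatorname{rank}\big(H_j(V(r_+))\to H_j(V')\big)\ge R(r_+)=\beta.$$
Thus all $\beta$ long bars are born by $r$.

### Part (B) (Spurious bars)

The vertices of a regular $(k+1)$-simplex of circumradius $\rho$ have the bar $[\rho\sqrt{1-(k+1)^{-2}},\,\rho)$ in degree $k$. By stability [10], there is a small $\eta=\eta(k)>0$ with the following property. If each vertex is moved by at most $\eta\rho$, there is still a bar of length at least $\eta\rho$ inside $(\rho/2,2\rho)$.

Put $\rho=An^{-1/(d+K)}$. Choose $c\rho^{-d_0}$ disjoint balls of radius $10\rho$ centered on $S_0$, and place such a simplex at the center of each. Call one of these balls *good* if it contains exactly $k+2$ observations, one within $\eta\rho$ of each vertex. The balls around those observations meet no others up to radius $2\rho$. So each good ball contributes its own bar, of length at least $\eta\rho$ and ratio at most $4$.

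By (1), all the masses involved are of order $1/n$. The multinomial formula then shows that each ball is good with probability at least a positive constant depending on $A$. It also shows that, uniformly over pairs of balls, the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, w.h.p. there are at least $c\,n^{d_0/(d+K)}$ good balls.

For $j\ge1$, Part (A) bounds the length of every long bar by $Cn^{-1/(d+K)}$. Choosing $A>C/\eta$ completes the proof. ∎

## References

[1] V. I. Arnold, The cohomology ring of the colored braid group, *Math. Notes* 5 (1969).

[2] U. Bauer and M. Lesnick, Induced matchings and the algebraic stability of persistence barcodes, *J. Comput. Geom.* 6 (2015).

[3] O. Bobrowski, M. Kahle and P. Skraba, Maximally persistent cycles in random geometric complexes, *Ann. Appl. Probab.* 27 (2017).

[4] O. Bobrowski, S. Mukherjee and J. E. Taylor, Topological consistency via kernel estimation, *Bernoulli* 23 (2017).

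[5] O. Bobrowski and P. Skraba, Homological percolation: the formation of giant $k$-cycles, arXiv:2005.14011.

[6] O. Bobrowski and P. Skraba, A universal law of large numbers for extreme cycles in random Čech complexes, arXiv:2609.19474.

[7] S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.* 9 (2005).

[8] F. Chazal, D. Cohen-Steiner and Q. Mérigot, Geometric inference for probability measures, *Found. Comput. Math.* 11 (2011).

[9] F. Chazal, M. Glisse, C. Labruère and B. Michel, Optimal rates of convergence for persistence diagrams in topological data analysis, arXiv:1305.6239.

[10] D. Cohen-Steiner, H. Edelsbrunner and J. Harer, Stability of persistence diagrams, *Discrete Comput. Geom.* 37 (2007).

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[12] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

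[13] J. Fernández de Bobadilla, S. Heinze, M. Pe Pereira and J. E. Sampaio, Moderately discontinuous homology, arXiv:1910.12552.

[14] Y. Hiraoka, T. Shirai and K. D. Trinh, Limit theorems for persistence diagrams, *Ann. Appl. Probab.* 28 (2018).

[15] S. Kališnik, C. Lehn and V. Limic, Geometric and probabilistic limit theorems in topological data analysis, arXiv:1903.00470.

[16] H. Luo, S. N. MacEachern and M. Peruggia, Asymptotics of lower dimensional zero-density regions, arXiv:2006.02568.

[17] A. Nagel, E. M. Stein and S. Wainger, Balls and metrics defined by vector fields I: basic properties, *Acta Math.* 155 (1985).

[18] D. R. Sheehy, A multicover nerve for geometric inference, *Proc. Canadian Conference on Computational Geometry*, 2012.

[19] E. H. Spanier, *Algebraic Topology*, McGraw-Hill, 1966.

[20] B. Yu, Rates of convergence for empirical processes of stationary mixing sequences, *Ann. Probab.* 22 (1994).
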